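# (How Much) Does Independent Evidence Shorten Feature Debate?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the feature debate of Kovařík and Carey (2019), two debaters each reveal $N$ features of the world to a judge who takes them at face value. Such a debate is always accurate for questions that depend on $N$ features, and can fail badly for $N+1$. We determine how far this guarantee improves when the features are conditionally independent evidence about a binary hypothesis. As in the original model, debaters may spend turns on irrelevant features.

With $N+k$ relevant features, the largest possible expected error is $\Theta(\min\{1,k^{3/2}/N\})$, and we identify it up to a factor $1+o(1)$ as $k\to\infty$. Independence therefore buys on the order of $N^{2/3}$ extra features, and no more. When $N^{2/3}\ll k\ll N$, the error of debate can tend to $1$, although a judge who reads $N$ random relevant features unaided has error tending to $0$. In the same range, we find the sharp threshold, $2k^3/(27N^2)$ in total squared Hellinger distance, above which the evidence is strong enough to guarantee vanishing error.

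## 1 Introduction

AI debate (Irving, Christiano, and Amodei 2018) is meant to help a judge who has no time to examine all the facts. Two better-informed systems choose which facts to present, and we hope that their opposed incentives make the selection representative.

Kovařík and Carey (2019) study this hope in a model called *feature debate*. They prove that $N$ rounds suffice for questions that depend on $N$ features, while the parity of $N+1$ features already has expected error $1/2$. Since parity is unlike most practical questions, they also single out debates with *independent evidence*, where the judge simply adds up pros and cons. Examples include:

- deciding whether a proposal is good from the opinions of independent respondents, and
- deciding whether a system is faulty from the outcomes of independent noisy tests.

These debates have a unique optimal answer and no last-mover advantage, and their error is determined by the evidence left unmentioned. This leaves open how large that evidence can be, and hence how many rounds independence actually saves.

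We answer this question for the judge and the rules of the original model. Throughout, the error is averaged over worlds, and the worst case is taken over distributions of the evidence.

1. With $N$ rounds and $N+k$ features, the worst-case error is $\Theta(\min\{1,k^{3/2}/N\})$. One extra feature thus costs $\Theta(1/N)$ rather than $1/2$. However, guaranteeing any fixed error in $(0,1)$ on $K$ features still takes $K-\Theta(K^{2/3})$ rounds.
2. As $k\to\infty$, the worst-case error is asymptotic to that of a judge who misreads a Gaussian signal by $\frac{2}{3\sqrt3}k^{3/2}/N$ standard deviations.
3. When $N^{2/3}\ll k\ll N$, debate can overturn conclusive evidence. We determine how strong such evidence can be, including the leading constant.

The upper bounds allow each feature its own discrete distribution with finite likelihood ratios. The lower bounds use only identically distributed binary features and a judge whose prior is correct.

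Section 2 recalls the model, and Section 3 presents the main results. Section 4 analyzes two changes to the rules. We then discuss limitations (Section 5) and earlier work (Section 6), and conclude (Section 7). The longer proofs are in Appendix A.

## 2 Debate with Independent Evidence

### 2.1 Defining the Debate

**Evidence.** We use the setting of Kovařík and Carey (2019, Section 5.1), with a bound on the number of features that matter.

**Definition 1 (Instance).** A *$K$-feature instance* consists of a hypothesis $X\in\{0,1\}$ with prior $p=\mathbb P(X=1)\in(0,1)$, and discrete features $W_1,W_2,\dots$ that are independent conditional on $X$. The laws $P_j^0,P_j^1$ of $W_j$ given $X=0$ and $X=1$ have the same support. The features with $j>K$ are constant, and hence irrelevant.

A *world* $w$ lists the values of all features. We write $P^x$ and $\mathbf E^x$ for probability and expectation given $X=x$. Logarithms are natural, $y_\pm=\max\{\pm y,0\}$, and $\sigma(y)=1/(1+e^{-y})$. Define

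$$\ell=\log\frac p{1-p},\qquad v_j=\log\frac{P_j^1(W_j)}{P_j^0(W_j)},\qquad S=\sum_{j\le K}v_j,\qquad L=\ell+S .$$

We call $v_j$ the *evidence* of feature $j$. The debate asks for the probability that $X=1$ given the world, so the true answer is $f=\sigma(L)$.

**Rules.** Both debaters see the world and simultaneously give answers $\alpha_1,\alpha_2\in[0,1]$. Starting with a random debater, they take turns revealing new features until each has revealed $N$. The judge's final belief is $g=\sigma(\ell+\sum_{j\text{ revealed}}v_j)$. Debater 1 receives $|g-\alpha_2|-|g-\alpha_1|$, debater 2 receives the negative of this, and the winner's answer is adopted.

### 2.2 Optimal Play and Omitted Evidence

Let $R^\uparrow$ be the sum of the positive $v_j$ other than the $N$ largest. Define $R^\downarrow$ in the same way from $-v$, and put $R=R^\uparrow-R^\downarrow$. By Corollary 12 of Kovařík and Carey, the unique optimal answer is

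$$\hat f=\sigma(L-R).$$

Indeed, always revealing the lowest remaining evidence ensures $g\le\hat f$, and always revealing the highest ensures $g\ge \hat f$. The answer $\hat f$ therefore strictly beats every other answer.

**Definition 2 (Worst-case error).** The *error* of an instance is $\mathbf E|f-\hat f|$. We denote by $\varepsilon(N,k)$ its supremum over all $N$-round debates on $(N+k)$-feature instances.

In the original terminology, $\varepsilon(N,k)$ is the least $\epsilon$ for which all these debates are $\epsilon$-truth promoting in expectation. It is nondecreasing in $k$, and $\varepsilon(N,0)=0$. Unless stated otherwise, $N,k\ge1$, $K=N+k$, and

$$\theta=\frac kN,\qquad a=\frac{2}{3\sqrt3}\cdot\frac{k^{3/2}}N .$$

The following lemma explains where $a$ comes from.

**Lemma 3 (Omitted evidence).** In every world there is a vector $u\in[0,\theta]^K$ with $\|u\|_2\le a$ such that $R^\uparrow\le\theta S_++\sum_j u_j(v_j)_-$. Consequently, in every world,

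$$|R|\le\theta|S|+\sum_j u_j|v_j|\quad\text{for some }u\in[0,\theta]^K\text{ with }\|u\|_2\le a. \tag{1}$$

*Proof.* Let $m$ be the number of $j\le K$ with $v_j\le0$. If $m\ge k$, then $R^\uparrow=0$ and we take $u=0$. Otherwise, $R^\uparrow$ is the sum of the $k-m$ smallest among $N+k-m$ positive numbers whose total is $S+\sum_j(v_j)_-$. It is thus at most a fraction $(k-m)/N$ of that total.

Take $u_j=(k-m)/N$ when $v_j\le0$, and $u_j=0$ otherwise. Then $\|u\|_2=(k-m)\sqrt m/N$. This is largest at $m=k/3$, where it equals $a$. The same argument applies to $-v$, and $|R|\le\max\{R^\uparrow,R^\downarrow\}$ gives (1). ∎

## 3 How Many Features Can a Debate Handle?

### 3.1 The Critical Debate Length

Our first result determines the worst-case error up to constants, for all $N$ and $k$.

**Theorem 4 (Order of the error).** There is an absolute constant $c>0$ such that for all $N,k\ge1$,

$$c\,\min\Big\{1,\frac{k^{3/2}}N\Big\}\ \le\ \varepsilon(N,k)\ \le\ \frac{4k^{3/2}}N .$$

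To describe the error exactly, consider a judge who observes one signal $(X-\frac12)t+Z$, where $t\ge0$ and $Z$ is an independent standard normal variable. The correct posterior log-odds are

$$L_{\ell,t}=\ell+(X-\tfrac12)t^2+tZ .$$

If the signal is secretly lowered by $b\ge0$, the judge's log-odds drop by $bt$. The largest expected error this can cause is

$$\Psi(b)=\sup_{\ell\in\mathbb R,\ t\ge0}\ \mathbf E\big[\sigma(L_{\ell,t})-\sigma(L_{\ell,t}-bt)\big],$$

where $X$ has prior log-odds $\ell$. By Lemma 12, $\Psi$ is continuous and nondecreasing, is asymptotic to a positive multiple of $b$ as $b\to0$, stays below $1$, and tends to $1$ as $b\to\infty$.

**Theorem 5 (Exact error curve).** As $k\to\infty$, uniformly in $N\ge1$,

$$\varepsilon(N,k)=(1+o(1))\ \Psi\Big(\frac{2k^{3/2}}{3\sqrt3\,N}\Big).$$

**Corollary 6 (Necessary and sufficient length).** Fix $\epsilon\in(0,1)$. As $K\to\infty$, the least number of rounds that guarantees error at most $\epsilon$ on every $K$-feature instance is $K-\Theta(K^{2/3})$, with constants depending on $\epsilon$.

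*Proof.* Put $k=K-N$. If $k\le c'K^{2/3}$ for a small enough $c'$, Theorem 4 bounds the error by $\epsilon$. If $k\ge C'K^{2/3}$ for a large enough $C'$, then $\Psi(a)\ge(1+\epsilon)/2$. Theorem 5 then gives $\varepsilon(N,k)>\epsilon$ for large $K$. ∎

### 3.2 A Difficult Kind of Question

The asymptotically worst case is a questionnaire in which most respondents approve, whatever the truth is.

**Example 7 (Rare objections).** Let $q\in(0,\frac12)$ and $\gamma\in(0,1)$. Each of $K$ respondents *objects* with probability $q(1+\gamma)$ if $X=0$ and $q(1-\gamma)$ if $X=1$, and otherwise *endorses*. An objection has evidence $-d$ and an endorsement has evidence $s$, where

$$d=\log\frac{1+\gamma}{1-\gamma},\qquad s=\log\frac{1-q+q\gamma}{1-q-q\gamma}.$$

**Why the example is difficult.** Informally, suppose that there are about $m<k\ll N$ objections, each of strength $t/\sqrt m$. Their number fluctuates by about $\sqrt m$, so $S$ fluctuates by about $t$. Their total strength is the much larger quantity $t\sqrt m$. It is balanced by about $N$ endorsements, each of strength about $t\sqrt m/N$.

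The debater arguing for $X=0$ presents every objection and then stalls. The opponent runs out of time with $k-m$ endorsements unmentioned, and so loses evidence $t(k-m)\sqrt m/N$. For $m=k/3$, the loss is $at$. Lemma 14 makes this precise.

**Detecting the failure.** Kovařík and Carey suggest treating a large last-mover advantage as a warning sign. It gives no warning here, since the advantage is zero in every debate with independent evidence. They also give an online error estimate that counts $K-2N$ unrevealed features. That count presumes that all $2N$ arguments concern relevant features, so it does not cover this example.

### 3.3 When Is Evidence Too Strong to Overturn?

One might hope that debate errs only on questions that the evidence leaves in doubt. We measure the strength of the evidence by the total squared Hellinger distance

$$H=\sum_{j\le K}h_j,\qquad h_j=\frac12\sum_y\Big(\sqrt{P_j^1(y)}-\sqrt{P_j^0(y)}\Big)^2 .$$

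When $H\to\infty$, the features together identify $X$ with vanishing error. To guarantee that debate does the same, $H$ must be much larger.

**Theorem 8 (Critical strength of evidence).** Let $N\to\infty$ with $k/N^{2/3}\to\infty$ and $k/N\to0$. Put $H^*=2k^3/(27N^2)$, and fix $c>0$.

(i) If $c>1$, the error tends to $0$ uniformly over all $(N+k)$-feature instances with $H\ge cH^*$, whatever their prior.

(ii) If $c<1$, there are instances of Example 7 with $H=(c+o(1))H^*$ in which $f-X\to0$ but $\hat f\to0$, in probability. This holds for all priors with $|\ell|\le a$. The error tends to $1/2$ for $\ell=0$, and to $1$ for $\ell=a$.

In the last case, the judge starts out almost certain that $X=1$. With probability tending to $1$, this is correct and the full evidence confirms it. Yet the only optimal answer is that $X=1$ is almost impossible.

## 4 Two Changes to the Rules

### 4.1 Limiting the Admissible Evidence

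The failures above come from the way the missing features are selected. Dropping $k$ features at random is harmless whenever $k=o(N)$.

**Proposition 9 (The unaided judge).** For any $(N+k)$-feature instance, let $A$ be a uniformly random $N$-element subset of $\{1,\dots,K\}$, and let $f_A=\mathbb P(X=1\mid W_A)$. Then $\mathbf E|f-f_A|\le\sqrt{k/K}$.

*Proof.* Write $I$ for mutual information. For $j\notin B$, conditional independence gives $I(X;W_j\mid W_B)=I(X;W_j)-I(W_B;W_j)$, which is nonincreasing in $B$. If the $K$ features are read in random order, the expected information gains are therefore nonincreasing. They sum to at most $\log2$, so the last $k$ sum to at most $(k/K)\log 2$.

This last sum is the expected Kullback–Leibler divergence of $\mathrm{Bernoulli}(f)$ from $\mathrm{Bernoulli}(f_A)$. By Pinsker's inequality, it is at least $2\mathbf E(f-f_A)^2$. ∎

Some fixed set $A$ also satisfies the bound. If the other $k$ features are declared inadmissible, the optimal answer in the debate becomes $f_A$. So for $N^{2/3}\ll k\ll N$, excluding relevant evidence can reduce the error from $1-o(1)$ to $o(1)$.

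### 4.2 Forbidding Stalling

Suppose instead that the debaters may reveal only $W_1,\dots,W_K$. Then $N$ rounds handle $K=2N$ features without error. Beyond that point, the margin provided by independence is narrower than before.

**Proposition 10 (Debate without stalling).** Under this rule, for all sufficiently large $N$ and all $1\le k\le N$, the supremum of the error over $(2N+k)$-feature instances is $\Theta(\min\{1,k/\sqrt N\})$.

## 5 Limitations and Future Work

**Sceptical judges.** Our judge draws no inference from the choice of features. In Example 7, a judge who assumed that all unmentioned respondents endorse would do much better. We do not determine the best guarantee for judges who model the selection.

**Particular distributions.** The lower bounds concern the worst instance. Many instances are settled by far shorter debates, for example when a few features carry nearly all the evidence.

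**Remaining cases.** For fixed $k$, we determine the error only up to a constant factor. We also do not treat hypotheses with more than two values, or weakly dependent features.

## 6 Related Work

**AI safety via debate.** The closest work is Kovařík and Carey (2019). The model, the formula for the optimal answer, and the expression of the log-odds error as $R^\uparrow-R^\downarrow$ are theirs. We know of no earlier nontrivial bound on the error of independent-evidence debate in terms of $N$ and $K>N$ alone.

Much of the later theory lets the designer choose the verification procedure (Brown-Cohen, Irving, and Piliouras 2023; Brown-Cohen et al. 2026; Li et al. 2026). Similarly, Glazer and Rubinstein (2001) and Heckett and Conitzer (2025) optimize the rule that selects the winner. Their bounds do not address a judge who is fixed to update at face value.

**Strategic disclosure.** Milgrom and Roberts (1986) show that competition can protect an unsophisticated decision maker when disclosure is unrestricted. Our results quantify how that protection deteriorates in feature debate, where the number of disclosures is capped. Di Tillio, Ottaviani, and Sørensen (2021) compare selected and random samples for an evaluator who accounts for the selection. Cao and Sun (2026) study limiting outcomes when two competing senders disclose from pools of evidence. That excluding relevant evidence can help is known in other models (Bull and Watson 2019).

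**Statistical tools.** The use of Hellinger distances and Gaussian limits of likelihood ratios follows Le Cam (1986). Bounding sums of order statistics by the Cauchy–Schwarz inequality is classical (see Arnold and Groeneveld 1979). Proposition 9 is a direct application of the submodularity of information under conditional independence (Krause and Guestrin 2005).

## 7 Conclusion

For a judge who takes revealed features at face value, conditional independence turns the abrupt failure of feature debate at $N+1$ features into a transition of width $N^{2/3}$. We determined the worst-case expected error throughout that transition. Beyond it, identically distributed yes/no reports can make the optimal answer almost always wrong, even where an unaided judge would do well. A guarantee for substantially shorter debates therefore needs further assumptions on the evidence, different rules, or a different judge.

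## A Proofs

We write $\Delta=|\sigma(L)-\sigma(L-R)|$, so that the error is $\mathbf E\Delta$. The letter $C$ denotes constants that may change from line to line.

### A.1 From Omitted Evidence to Error

Define a measure on worlds by $\mu(w)=\sqrt{P^0(w)P^1(w)}$, and let $T=\sum_j\log\cosh(v_j/2)$. We have $\mu e^{|S|/2}=\max\{P^0,P^1\}$ and $\mu e^T=\prod_j\frac12(P_j^0+P_j^1)$. Hence

$$\sum_w\mu e^{|S|/2}\le2,\qquad\sum_w\mu e^{T}=1,\qquad\sum_w\mu=\prod_j(1-h_j)\le e^{-H}. \tag{2}$$

**Lemma 11.** Consider any instance, any positive numbers $\theta$ and $a$, and any function $R$ of the world that satisfies (1) with these numbers. For every set $A$ of worlds and every $\lambda$ with $1\le\lambda\le1/(4\theta)$,

$$\mathbf E[\Delta\mathbf 1_A]\le\frac{e^{4\lambda^2a^2}}{3\lambda}\sqrt{\mu(A)} .$$

*Proof.* We have

$$\mathbb P(w)=2\sqrt{p(1-p)}\,\mu(w)\cosh\tfrac L2,\qquad \Delta=\frac{\sinh(|R|/2)}{2\cosh\frac L2\cosh\frac{L-R}2}.$$

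Since $\sinh x\le\sinh(\lambda x)/\lambda\le e^{\lambda x}/(2\lambda)$ for $x\ge0$, it follows that

$$\mathbf E[\Delta\mathbf 1_A]\le\frac12\sum_{w\in A}\mu\sinh\frac{|R|}2\le\frac1{4\lambda}\sum_{w\in A}\mu\,e^{\lambda|R|/2}. \tag{3}$$

For $x\ge0$ and $0\le y<1$, the weighted AM–GM inequality and $\log(1\pm y)\le\pm y$ give

$$\cosh x=\frac{1+y}2\cdot\frac{e^x}{1+y}+\frac{1-y}2\cdot\frac{e^{-x}}{1-y}\ \ge\ e^{xy-y^2}.$$

Thus $xy\le\log\cosh x+y^2$, which extends to $y=1$ by continuity. Apply this with $x=|v_j|/2$ and $y=4\lambda u_j$, and sum over $j$. By (1),

$$\frac{\lambda|R|}2\le\frac14\cdot\frac{|S|}2+\frac T4+4\lambda^2a^2 .$$

By Hölder's inequality with exponents $2,4,4$ and by (2), the last sum in (3) is at most $2^{1/4}e^{4\lambda^2a^2}\sqrt{\mu(A)}$. Finally, $2^{1/4}/4<1/3$. ∎

### A.2 The Gaussian Limit

For $b,r\ge0$, let

$$D_b(y,r)=\int_0^r\sigma'(y-bz)\,dz,\qquad\text{so that}\qquad b\,D_b(y,r)=\sigma(y)-\sigma(y-br).$$

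This function is nonnegative, and it is nondecreasing and $\frac14$-Lipschitz in $r$. Put $\psi(b)=\sup_{\ell,t}\mathbf ED_b(L_{\ell,t},t)$, so that $\Psi(b)=b\,\psi(b)$.

**Lemma 12.** Each function $b\mapsto\mathbf ED_b(L_{\ell,t},t)$ is bounded by $1$ and is $1$-Lipschitz on $[0,\infty)$. The same holds for $\psi$, and $\psi>0$. The function $\Psi$ is nondecreasing, satisfies $\Psi<1$, and tends to $1$ at infinity.

*Proof.* Fix $\ell$ and $t$. Let $\varphi$ be the standard normal density, and let $F(z)=\mathbf E\,\sigma(\ell+(X-\frac12)t^2+tz)\in[0,1]$. Then

$$J(b):=\mathbf E[\sigma(L_{\ell,t})-\sigma(L_{\ell,t}-bt)]=\int F(z)\big(\varphi(z)-\varphi(z+b)\big)\,dz .$$

Hence $|J'|\le\int|\varphi'|\le1$ and $|J''|\le\int|\varphi''|\le2$. Since $\mathbf ED_b(L_{\ell,t},t)=\int_0^1J'(bz)\,dz$, the bound and the Lipschitz property follow, and both pass to the supremum. Taking any $t>0$ shows that $\psi>0$.

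Each $J$ is nondecreasing. Also, $J(b)$ is at most the total variation distance between $\mathcal N(0,1)$ and $\mathcal N(b,1)$, which is below $1$. Taking $t=1$ and $\ell=b/2$ shows that $\Psi(b)\to1$. ∎

**Lemma 13.** Suppose that $|v_j|\le\eta\le1$ for all $j$ and all worlds. Put $\tau^2=\sum_j\mathbf E^0v_j^2$.

(i) For $x\in\{0,1\}$, we have $\mathbf E^xS=(x-\frac12+O(\eta))\tau^2$. Both $\mathrm{Var}^xS$ and $\mathbf E^x\|v\|_2^2$ equal $(1+O(\eta))\tau^2$.

(ii) Consider a sequence of such instances with $\eta\to0$ and $\tau\to t<\infty$. Let the prior log-odds $\ell$ and a number $b\ge0$ vary arbitrarily along it. Then

$$\mathbf E\big|\|v\|_2-t\big|\to0\qquad\text{and}\qquad\mathbf ED_b(L,t)-\mathbf ED_b(L_{\ell,t},t)\to0 .$$

*Proof.* Taylor expansion of $\mathbf E^0e^{v_j}=1$ and $\mathbf E^1e^{-v_j}=1$ gives $\mathbf E^xv_j=(x-\frac12+O(\eta))\mathbf E^xv_j^2$. Also $\mathbf E^1v_j^2=\mathbf E^0[e^{v_j}v_j^2]=(1+O(\eta))\mathbf E^0v_j^2$, and $(\mathbf E^xv_j)^2=O(\eta^2)\mathbf E^xv_j^2$. Summing over $j$ proves (i).

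For (ii), under each $P^x$ the variable $\|v\|_2^2$ has mean tending to $t^2$ and variance $O(\eta^2\tau^2)$. This gives the first limit. By the Lindeberg central limit theorem, or Chebyshev's inequality if $t=0$, the law of $S$ under $P^x$ converges to $\mathcal N((x-\frac12)t^2,t^2)$. The functions $y\mapsto D_b(\ell+y,t)$ are bounded and Lipschitz uniformly in $b$ and $\ell$. Weak convergence is uniform over such a family, which gives the second limit. ∎

**Lemma 14.** Let $k\to\infty$ with $k/N\to0$, and let $t>0$ satisfy $t=o(\sqrt k)$. In Example 7, take $q=m/K$ and $\gamma=t/(2\sqrt m)$, where $m=k/3$. Then $\max\{d,s\}\to0$, $\tau^2\sim t^2$, and $H\sim t^2/8$. Moreover, $R/(at)\to1$ in probability under both $P^0$ and $P^1$.

*Proof.* Since $q,\gamma\to0$, we have $d\sim2\gamma=t/\sqrt m$ and $s\sim2q\gamma=t\sqrt m/K$, and both tend to $0$. Therefore

$$\tau^2=m(1+\gamma)d^2+O(Ks^2)\sim t^2,\qquad 2H=\sum_j\mathbf E^0(e^{v_j/2}-1)^2\sim\tau^2/4 .$$

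The number $M$ of objections has mean $m(1\pm\gamma)$ and variance at most $2m$, so $M/m\to1$ in probability. When $M<k\le N$, we have $R^\downarrow=0$ and $R=(k-M)s$. Finally, $(k-m)s\sim\frac{2k}3\sqrt{k/3}\;t/N=at$. ∎

### A.3 Proof of Theorem 5

It suffices to show that every sequence of pairs $(N,k)$ with $k\to\infty$ has a subsequence along which $\varepsilon(N,k)/\Psi(a)\to1$. We may thus assume that $a\to b\in[0,\infty]$, and we pass to further subsequences freely.

Suppose first that $b<\infty$. Then $\theta/a=O(k^{-1/2})$ and $\theta\to0$. By Lemma 12, $\psi(a)\to\psi(b)>0$, so we need to prove that $\varepsilon(N,k)/a\to\psi(b)$.

**Lower bound.** Fix $\ell$ and $t>0$, and use the instances of Lemma 14. By monotonicity and the Lipschitz property of $D_a$,

$$\Delta/a\ \ge\ D_a(L,R_+/a)\ \ge\ D_a(L,t)-\tfrac14(t-R_+/a)_+ .$$

The last term is bounded and tends to $0$ in probability. Lemmas 12 and 13 give $\liminf\mathbf E\Delta/a\ge\mathbf ED_b(L_{\ell,t},t)$. Taking the supremum over $\ell$ and $t$ yields $\liminf\varepsilon(N,k)/a\ge\psi(b)$.

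**Upper bound.** Take instances whose error is $\varepsilon(N,k)-o(a)$. We first discard exceptional worlds, then absorb the strong evidence into the prior, and finally apply Lemma 13 to what remains.

*Step 1: discarding exceptional worlds.* Eventually $\lambda=\max\{1,1/a\}$ is allowed in Lemma 11, and $\lambda a$ is bounded. Hence

$$\mathbf E[\Delta\mathbf 1_A]\le Ca\sqrt{\mu(A)}\quad\text{for every set }A. \tag{4}$$

If $H\to\infty$, then (2) and (4) give $\mathbf E\Delta=o(a)$. We may therefore assume that $H$ is bounded.

Let $U$ be the number of positive $v_j$. The event $R^\uparrow>0$ requires $U>N$, and $R^\downarrow>0$ requires $U<k=o(N)$. Under $P^0$, the variance of $U$ is at most $K/4=O(N)$. Pass to a subsequence on which $\mathbf E^0U$ stays on one side of $N/2$. By Chebyshev's inequality, one of the two events then has $P^0$-probability tending to $0$. Its $\mu$-measure also tends to $0$, since $\mu(A)\le\sqrt{P^0(A)}$ by Cauchy–Schwarz.

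Replacing $X$ by $1-X$ exchanges $R^\uparrow$ and $R^\downarrow$, and preserves $\mu$, $H$, and the error. So we may assume that $\mu(R^\downarrow>0)\to0$. Put $\eta=k^{-1/6}$ and

$$B=\{R^\downarrow=0,\ |S|\le1/\eta,\ T\le1/\eta\}.$$

By (2) and Markov's inequality, $\mu(B^c)\to0$. By (4), the worlds outside $B$ contribute $o(a)$ to the error.

*Step 2: separating strong evidence.* Call a value of $W_j$ *strong* if $|v_j|>\eta$, and *weak* otherwise. Let $\tilde W_j$ equal $W_j$ when the value is strong, and a special symbol when it is weak. The evidence $\tilde v_j$ of $\tilde W_j$ equals $v_j$ in the first case. In the second case it equals

$$c_j=\log\frac{P_j^1(\text{weak})}{P_j^0(\text{weak})}=\log\mathbf E^0[e^{v_j}\mid\text{weak}]\in[-\eta,\eta]. \tag{5}$$

Set $c_j=0$ if there are no weak values. Let $v'_j=v_j-\tilde v_j$, so that $|v'_j|\le2\eta$.

We have $2h_j=\sum\max\{P_j^0,P_j^1\}(1-e^{-|v_j|/2})^2$, where the sum is over the values of $W_j$. Since $1-e^{-y/2}\ge\min\{y,1\}/4$ for $y\ge0$,

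$$\mathbf E^x\min\{v_j^2,1\}\le32h_j\qquad(x=0,1). \tag{6}$$

Thus $\beta_j:=\max_xP_j^x(\text{strong})\le32h_j/\eta^2$. If $\beta_j\le\frac12$, then $|c_j|\le-\log(1-\beta_j)\le2\beta_j$. Otherwise, $|c_j|\le1\le2\beta_j$. Hence $\sum_j|c_j|\le64H/\eta^2$.

For a strong value, convexity gives

$$\log\cosh(v_j/2)\ge\frac{|v_j|}\eta\log\cosh(\eta/2)\ge\frac{\eta|v_j|}{16}.$$

On $B$, the strong values therefore have total absolute evidence at most $16T/\eta\le16/\eta^2$. Altogether, $|S|+\sum_j|\tilde v_j|\le C/\eta^2$ on $B$. By (1) and Cauchy–Schwarz, on $B$ we have

$$0\le R\le\theta\Big(|S|+\sum_j|\tilde v_j|\Big)+a\|v'\|_2\le a\big(\|v'\|_2+Ck^{-1/6}\big).$$

Since $\Delta=aD_a(L,R/a)$ on $B$, Step 1 now gives

$$\mathbf E\Delta/a\le\mathbf ED_a(L,\|v'\|_2)+o(1). \tag{7}$$

*Step 3: conditioning.* Condition on any value of $\tilde W=(\tilde W_1,\dots,\tilde W_K)$. This restricts each feature separately, so the result is again an instance. Its prior log-odds are $\ell'=\ell+\sum_j\tilde v_j$, its evidence is $v'$, and its posterior log-odds are still $L$.

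Its parameter $\tau'^2=\sum_j\mathbf E^0[v_j'^2\mid\tilde W]$ is at most $CH$, whichever value we condition on. Indeed, strong features contribute $0$. For the others, (5) gives $|c_j|\le C|e^{c_j}-1|\le C\,\mathbf E^0[|v_j|\mid\text{weak}]$. Together with (6), this yields

$$\mathbf E^0[v_j'^2\mid\text{weak}]\le C\,\mathbf E^0[v_j^2\mid\text{weak}]\le C\,\mathbf E^0\min\{v_j^2,\eta^2\}\le Ch_j .$$

For each instance in the sequence, choose a value of $\tilde W$ at which the conditional expectation of $D_a(L,\|v'\|_2)$ is at least its unconditional expectation. Pass to a subsequence on which $\tau'\to t$. By Lemma 13(ii) and the Lipschitz property of $D_a$, this conditional expectation equals

$$\mathbf ED_a(L_{\ell',t},t)+o(1)\le\psi(a)+o(1).$$

With (7), this completes the case $b<\infty$.

**The case $b=\infty$.** Here $\Psi(a)\to1$, so we need $\varepsilon(N,k)\to1$. We may assume that either $N\to\infty$ or $N$ is constant.

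If $N\to\infty$, fix $b'>0$ and let $k'=\lfloor(3\sqrt3\,b'N/2)^{2/3}\rfloor$. Eventually $k'\le k$, and the case already proved gives $\varepsilon(N,k)\ge\varepsilon(N,k')\to\Psi(b')$. Now let $b'\to\infty$.

If $N$ is constant, use Example 7 with $q=1/4$, a fixed $\gamma$, and $\ell=N(d-s)/2$. As $K\to\infty$, the law of large numbers gives $f-X\to0$ in probability. With probability tending to $1$, there are at least $N$ responses of each kind, and then $\hat f=\sigma(-\ell)=1-p$. The error is therefore at least $p^2-o(1)$. As $\gamma\to1$, we have $d\to\infty$ and $s\le\log2$, so $p\to1$. ∎

### A.4 Proof of Theorem 4

Let $\delta=k^{3/2}/N$, so that $\delta\ge\theta$. The upper bound is trivial if $\delta>1/4$. Otherwise, apply Lemma 11 to the set of all worlds with $\lambda=1/(4\delta)$. Then $4\lambda^2a^2=1/27$, so the error is at most $\frac43e^{1/27}\delta\le4\delta$.

For the lower bound, Theorem 5 provides a $k_0$ such that $\varepsilon(N,k)\ge\Psi(a)/2$ for all $k\ge k_0$ and all $N$. By Lemma 12, $\Psi(a)\ge\min\{1,a\}\cdot\min_{[0,1]}\psi$, and this minimum is positive. That settles $k\ge k_0$.

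For $k<k_0$, it suffices by monotonicity to show that $\varepsilon(N,1)=\Omega(1/N)$. Take $K=N+1$ binary features and $\ell=0$. Let $W_j=1$ with probability $e^{-1/K}$ if $X=1$, and $e^{-2/K}$ if $X=0$. With probability at least $e^{-2}$, all $K$ features equal $1$. Then $L=1$ and $R=1/K$, so $\Delta\ge\sigma'(1)/K$. ∎

### A.5 Proof of Theorem 8

Note that $H^*=a^2/2$, $a\to\infty$, and $\theta\to0$.

**Part (i).** We prove an explicit bound. If $\theta<1$ and $G:=2(1-\theta)H-a^2/(1-\theta)$ is positive, then

$$\mathbf E\Delta\le\frac{32H}{G^2}+2e^{-G/2}. \tag{8}$$

Let $y_j=2(1-e^{-v_j/2})$, $Y=\sum_jy_j$, and $V=\sum_j(v_j)_-^2$. Then $\mathbf E^1y_j=2h_j$ and $\mathbf E^1y_j^2=8h_j$. The inequalities $1-e^{-z}\le z$ and $e^z-1\ge z+z^2/2$, for $z\ge0$, give $v_j\ge y_j+(v_j)_-^2/4$. Hence $S\ge Y+V/4$.

By Chebyshev's inequality, $Y\ge2H-G/2$ except with $P^1$-probability at most $32H/G^2$. On this event $S\ge Y>0$, because $G\le2H$. Lemma 3 and Cauchy–Schwarz then give

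$$\begin{aligned}S-R^\uparrow&\ge(1-\theta)S-a\sqrt V\\&\ge(1-\theta)Y+\frac{1-\theta}4V-a\sqrt V\\&\ge(1-\theta)Y-\frac{a^2}{1-\theta}\ \ge\ \frac G2 .\end{aligned}$$

Both $f$ and $\hat f$ are then at least $\sigma(\ell+G/2)$, so $p\Delta\le\sigma(\ell)\,\sigma(-\ell-G/2)\le e^{-G/2}$. Consequently,

$$p\,\mathbf E^1\Delta\le p\cdot\frac{32H}{G^2}+e^{-G/2}.$$

Adding the symmetric bound for $X=0$ proves (8).

If $H\ge cH^*$ with $c>1$, then $G\ge(2-2/c-o(1))H$ and $H\to\infty$. The right side of (8) therefore tends to $0$ uniformly.

**Part (ii).** Use Lemma 14 with $t=2\sqrt c\,a$. This is allowed because $t/\sqrt k=O(\theta)\to0$, and it gives $H\sim cH^*$. Let $|\ell|\le a$. By Lemmas 13(i) and 14, under $P^x$,

$$L/a^2\to2c\,(2x-1)\qquad\text{and}\qquad R/a^2\to2\sqrt c$$

in probability. The first limit gives $f-X\to0$. Since $c<\sqrt c$, we have $L-R\to-\infty$ under both hypotheses, so $\hat f\to0$. The error is therefore $p+o(1)$, where $p=\sigma(\ell)$. ∎

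### A.6 Proof of Proposition 10

Here $K=2N+k\le3N$. The strategies of Section 2.2 show that the unique optimal answer is again $\sigma(L-R)$. Now $R$ is the sum of the $k$ middle values of $v$, those left after removing the $N$ highest and the $N$ lowest.

**Upper bound.** The middle values are the $k$ lowest among the $N+k$ highest. So $R$ is at most $k/(N+k)$ times the sum of the $N+k$ highest values. Together with the symmetric bound, this gives $|R|\le(k/N)\sum_j|v_j|$.

Put $\delta=k/\sqrt N$. Taking every $u_j=k/N$, we see that (1) holds with $\theta=k/N\le\delta$ and with $\sqrt3\,\delta$ in place of $a$. If $\delta\le1/4$, Lemma 11 with $\lambda=1/(4\delta)$ bounds the error by $\frac43e^{3/4}\delta\le4\delta$. If $\delta>1/4$, the bound $4\delta$ is trivial.

**Lower bound.** Use Example 7 with $q=1/4$, $\gamma=K^{-1/2}$, and $\ell=0$. Both $d$ and $s$ are $\Theta(N^{-1/2})$. By Lemma 13(i) and Chebyshev's inequality, there is an absolute constant $C$ such that $|L|\le C$ with probability at least $3/4$.

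Under either hypothesis, the number of objections has mean at most $(\frac34+o(1))N$ and variance $O(N)$. For large $N$, it is therefore at most $N$ with probability at least $3/4$. In that case all the middle values are endorsements, and $R=ks$.

Both events hold together with probability at least $1/2$. When they do,

$$\Delta\ge\sigma'(C+1)\min\{1,ks\}=\Omega\big(\min\{1,k/\sqrt N\}\big). \qquad ∎$$
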